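# A Dichotomy for Local Families of Monotone Set Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Several relaxations of submodularity still allow constant-factor maximization, and each has needed its own analysis. Ghadiri, Santiago and Shepherd, who introduced the $\gamma$-meta-submodular functions, asked for a classification of the tractable classes. We give one for *local families*. These are classes of non-negative monotone set functions defined by size-dependent conditions on subcubes of a fixed dimension $k$. They must contain the monotone submodular functions and be closed under non-negative combinations, contraction, and a weak form of truncation.

The *degree* $d$ of a local family is the supremum of the exponents $p$ for which $|S|^p$ meets the conditions at infinitely many sizes. If $d$ is infinite, then no constant factor is possible with $2^{o(n)}$ value queries, even under a cardinality constraint. If $d$ is finite, then the best polynomial-time factor under a matroid constraint lies between $2^{d/40}$ and $k^{O(1)}3^d$. Moreover, $d$ is finite exactly when an explicit averaging operator makes every member $\gamma$-meta-submodular, for a single $\gamma$, on all sets above a constant size. For $k=2$, we show that this last property characterizes tractability assuming only closure under scaling and under adding monotone submodular functions.

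## 1 Introduction

A monotone submodular function can be maximized within a factor $e/(e-1)$ under any matroid constraint [3]. Constant factors are also known for some objectives with complementarities, such as the sum of pairwise distances in a metric space [2]. Other pairwise objectives encode the densest subgraph of a given size, which has no constant-factor approximation under ETH [14]. Ghadiri, Santiago and Shepherd [9] explained this contrast with the following notion.

**Definition 1** ([9]). For a set function $f$, let $B_i(S)=f(S+i)-f(S-i)$ and $A_{ij}(S)=B_j(S+i)-B_j(S-i)$. The function is *$\gamma$-meta-submodular* ($\gamma$-MS) if for all $i,j$ and all nonempty $S$,
$$A_{ij}(S)\le \gamma\,\frac{B_i(S)+B_j(S)}{|S|}.\tag{1}$$

They gave an $O(\gamma^2 16^\gamma)$-approximation over matroids for the class $\mathcal G_\gamma$ of non-negative monotone $\gamma$-MS functions. They also named the classification of tractable set functions as the main question behind their work.

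Inequality (1) is one choice among many. One could bound only an average of the $A_{ij}$, let the bound involve $f(S)$, or use higher-order differences. Which choices are tractable? Does any tractable choice go essentially beyond meta-submodularity? We answer both questions for the following classes.

Fix $k\ge2$. A *pattern* is a non-negative monotone function on $2^{[k]}$. Given a set $S$ and distinct $u_1,\dots,u_k\notin S$, we call $J\mapsto f(S\cup\{u_\ell:\ell\in J\})$ a *pattern of $f$ at $S$*.

**Definition 2.** Let $\mathcal K_0,\mathcal K_1,\dots$ be sets of patterns. The class $\mathcal F$ that they define consists of the non-negative monotone functions, on arbitrary finite ground sets, whose patterns at each $S$ lie in $\mathcal K_{|S|}$. It is a *local family of order $k$* if for every $s$:

- **(L1)** $\mathcal K_s$ is a convex cone.
- **(L2)** $\mathcal K_s$ contains all submodular patterns.
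- **(L3)** $\mathcal K_{s+1}\subseteq\mathcal K_s$.
- **(L4)** If $g\in\mathcal K_s$ depends only on $|J|$, then $\min\{g,\mu\}\in\mathcal K_s$ for all $\mu\ge0$.

The *degree* of $\mathcal F$ is
$$d=\sup\{p\ge1:\ \text{the pattern } J\mapsto(s+|J|)^p \text{ lies in }\mathcal K_s\text{ for infinitely many }s\}.$$

The four conditions follow from familiar closure properties. Suppose that a class defined by patterns contains the non-negative monotone submodular functions. Suppose also that it is closed under non-negative combinations, contraction $f\mapsto f(X\cup\cdot)$, and truncation $f\mapsto\min\{f,\mu\}$. Then the patterns that occur in its members satisfy (L1)–(L4).

Here are some local families (see Appendix A). In the table, $U$ and $U'$ are disjoint from $S$ and from each other, and $\epsilon_s\ge0$ is any non-increasing sequence.

| Condition | Degree |
|---|---|
| Inequality (1) | $2\gamma+1$ |
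| $\lvert S\rvert^2A_{ij}(S)\le\gamma f(S)$ for $i,j\notin S$ | $\frac12+\sqrt{\gamma+\frac14}$ |
| $\sum_{i,j\in U}A_{ij}(S)\le0$ for $\lvert U\rvert=k$ | $1$ |
| $f(S\cup U\cup U')+f(S)\le f(S\cup U)+f(S\cup U')$ for $\lvert U\rvert=\lvert U'\rvert=k/2$, with $k$ even | $1$ |
| $f(S\cup U)-f(S)\le(1+\epsilon_{\lvert S\rvert})\sum_{i\in U}B_i(S)$ for $\lvert U\rvert=k$ | $1+\frac{2}{k-1}\limsup s\epsilon_s$ |

### 1.1 Background, Notation, and Preliminary Results

The ground set is $[n]$. We access $f$ by a value oracle and a matroid $\mathcal M$ of rank $r$ by an independence oracle. A $\rho$-approximation returns an independent set of expected value at least $\mathrm{OPT}/\rho$. The family is fixed, so the exponent of a polynomial running time may depend on it.

**Lemma 1** ([19]). *For any bases $S,T$ of a matroid, there is a bijection $\pi:S\setminus T\to T\setminus S$ such that every $S-i+\pi(i)$ is a base.*

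We write $\Delta\varphi(t)=\varphi(t+1)-\varphi(t)$, and $x=y\pm z$ means $|x-y|\le z$. A superscript, as in $B^h_i$, indicates differences of a function other than $f$. We denote by $Q^{(t)}$ a uniformly random $t$-subset of $Q$. For disjoint $S$ and $Q$, the *profile* of $f$ from $S$ along $Q$ is
$$\varphi_{S,Q}(t)=\mathbb E f(S\cup Q^{(t)}),\qquad 0\le t\le|Q|.$$

Let $P_s$ be the cone of vectors $(\varphi(0),\dots,\varphi(k))$ for which $J\mapsto\varphi(|J|)$ lies in $\mathcal K_s$. A non-negative non-decreasing sequence is *$s$-admissible* if every $k+1$ consecutive terms form a vector in $P_s$. By (L1) and (L4), averaging and truncation preserve this property.

**Lemma 2.** *If $f$ belongs to a local family and $s\le|S|+m$, then the part of $\varphi_{S,Q}$ from index $m$ onwards is $s$-admissible.*

*Proof.* Order $Q$ at random. Add its first $t\ge m$ elements to $S$, and take the pattern given by the next $k$. This pattern lies in $\mathcal K_s$ by (L3). Its expectation is $J\mapsto\varphi_{S,Q}(t+|J|)$, which lies in $\mathcal K_s$ by (L1). ∎

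### 1.2 Our Results

Define the linear averaging operator
$$f^\sharp(S)=\sum_{m=0}^{|S|-2k}(m+1)\,\mathbb E f(S^{(m)}).$$
Our main result says that, up to this operator, every tractable local family is meta-submodular.

**Theorem 1.** *For a local family $\mathcal F$, the following are equivalent.*

1. *There is a deterministic polynomial-time constant-factor approximation for maximizing $f\in\mathcal F$ under a matroid constraint.*
2. *There is a randomized constant-factor approximation under a cardinality constraint that makes $2^{o(n)}$ value queries.*
3. *The degree of $\mathcal F$ is finite.*
4. *There are $\gamma$ and $s_0$ such that, for every $f\in\mathcal F$, the function $f^\sharp$ satisfies (1) whenever $|S|\ge s_0$.*

For example, the last family in the table is tractable if and only if $\epsilon_s=O(1/s)$. Theorem 1 rests on three quantitative results. Throughout, let $q=6k^2\binom{3k}{k}$.

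**Theorem 2.** *For a local family of order $k$ and finite degree $d$, Algorithm 1 runs in polynomial time and gives a $k^{O(1)}3^d$-approximation under a matroid constraint.*

The next result bounds $\gamma$. It also shows that $f^\sharp(S)/|S|^2$ approximates $f$, provided that we may add $q$ arbitrary elements.

**Theorem 3.** *For a local family $\mathcal F$ of order $k$ and finite degree $d$, there are $\gamma\le(kd)^{O(1)}$ and $s_0$ with the following property. For every $f\in\mathcal F$, the function $f^\sharp$ is monotone and satisfies (1) whenever $|S|\ge s_0$. For such $S$, and every $W$ disjoint from $S$ with $|W|\ge q$,*
$$f^\sharp(S)\le|S|^2f(S)\le(kd)^{O(1)}f^\sharp(S\cup W).$$

The exponential dependence in Theorem 2 is necessary for every local family.

**Theorem 4.** *Consider a local family of degree $d$ under a cardinality constraint. If $d<\infty$, no randomized algorithm with polynomially many value queries is a $2^{d/40}$-approximation. If $d=\infty$, no randomized algorithm with $2^{o(n)}$ value queries achieves a constant factor.*

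Thus, for each fixed $\gamma$, the optimal factor for $\mathcal G_\gamma$ lies between $2^{\gamma/20}$ and $O(9^\gamma)$. For $\gamma>12$ our hard functions are supermodular. So supermodularity alone does not yield the polynomial factors that [9] obtains under second-order submodularity.

Submodularity and inequality (1) both have order two. At this order we can dispense with convexity, (L3) and (L4). Let $\tau_s$ be the supremum of the numbers $a\ge0$ such that $\mathcal K_s$ contains the pattern with values $s$, $s+1$, $s+2+a$ on sets of size $0$, $1$, $2$.

**Theorem 5.** *Let $k=2$. Suppose only that each $\mathcal K_s$ is nonempty and is closed under non-negative scaling and under adding submodular patterns. Then statements 1, 2 and 4 of Theorem 1 are each equivalent to*
$$\limsup_{r\to\infty}\ \sum_{s=r}^{2r}\tau_s<\infty.$$

### 1.3 Techniques

If $|S|^p$ fails the conditions at size $s$, a separating hyperplane gives an inequality that holds throughout the family. Condition (L2) fixes the signs of its coefficients, which makes it an averaged form of (1). We have no control over the weights in this average. It does not directly bound an individual $A_{ij}$, and it may not constrain the last terms of a profile.

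To recover bounds for a fixed pair $i,j$, we apply the inequality to $i$, $j$ and $k-2$ random elements of a large set. The random elements have small marginal gains, so the leading term is a multiple of $A_{ij}$. This suffices for local search. For Theorem 3 we also compute the next-order terms, which telescope when summed over the set size.

We do not use one-sided smoothness of the multilinear extension. It is conjectured in [9] that this holds for all $\gamma$-MS functions with $\gamma>0$, and Appendix B gives a counterexample.

Several ingredients come from earlier work. The exchange argument follows [9]. The operator $f^\sharp$ is modelled on the potential of Filmus and Ward [8]. Singer and Hassidim [20] use locally averaged objectives to handle noise. Our lower bounds hide a random bisection, as in [7, 22].

### 1.4 Additional Related Work

Meta-submodularity with $\gamma=0$ is due to Kleinberg, Papadimitriou and Raghavan [12]. The monotone proportionally submodular functions [1] lie in $\mathcal G_1$ [9]. Other sufficient conditions for approximability use the submodularity ratio [4, 5], a version of it that varies with the sets [18], or the supermodular degree [6].

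In the continuous setting, one-sided $\sigma$-smoothness was introduced in [10]. Pedramfar and Aggarwal [16] generalize it and obtain a factor $O((\sigma+1)4^\sigma)$ for the fractional problem over a matroid polytope.

Each of these works studies a particular condition. Our aim is closer to that of the classification theorems for constraint satisfaction [17, 21], although those concern explicit sums of functions of bounded arity.

## 2 A Local Search Algorithm with Random Deletions

A member of a local family can have an isolated spike. For instance, the third family in the table puts no upper bound on $f([n])$ when $k\ge3$. We therefore run local search on
$$h(S)=\mathbb E f\big(S^{(|S|-2k)}\big),$$
the expected value after deleting $2k$ random elements. It can be computed exactly with at most $n^{2k}$ queries.

Clearly $h\le f$. The function $h$ is also monotone. To see this, take a random $(|S|+1-2k)$-subset of $S+i$. Remove $i$ if it is present, and a random element otherwise. The result is a uniform $(|S|-2k)$-subset of $S$.

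The algorithm uses a sufficiently large constant $m_0$ and a constant $r_0$ that is sufficiently large compared with $m_0$. Both depend only on the family.

> **Algorithm 1.**
> 1. If $r\le r_0$, return the best base by enumeration.
> 2. Let $S_0$ maximize $f$ among independent sets of size $m_0$. Extend it to a base $S$.
> 3. While some base $S-i+j$ has $h(S-i+j)>(1+1/r)h(S)$, replace $S$ by it.
> 4. Return a base $S'$ that maximizes $f$ subject to $|S'\setminus S|<q$.

## 3 General Local Families of Finite Degree

In this section and the next, $f$ belongs to a local family of finite degree $d$, and $p=d+1$. The letter $C$ denotes a quantity bounded by $(kp)^{O(1)}$, which may change between occurrences. "Large" means above a threshold that depends only on the family. Terms $o(1)$ are uniform over $f$.

We first derive the averaged inequality and its consequences for profiles (Lemmas 3–5). We then study $h$ (Lemmas 6–8) and prove Theorem 2.

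**Lemma 3.** *Let $s$ be large and $\delta=p/s$. There are $a,b,c_0,\dots,c_{k-2}\ge0$ with $\sum c_\ell=1$ and $a\delta+b\le\delta^2$ such that every $\varphi\in P_s$ satisfies*
$$\sum_{\ell=0}^{k-2}c_\ell\,\Delta^2\varphi(\ell)\le a\,\Delta\varphi(k-1)+b\,\varphi(0).\tag{2}$$
*In particular, $a\le\delta$ and $b\le\delta^2$.*

*Proof.* Since $p>d$, the vector $\Pi(t)=(1+t/s)^p$ is not in the convex cone $P_s$. So some nonzero linear functional $\Lambda$ is non-negative on $P_s$ and has $\Lambda(\Pi)\le0$.

The quantities $\varphi(0)$, $\Delta\varphi(k-1)$ and $-\Delta^2\varphi(\ell)$, for $0\le \ell\le k-2$, form a coordinate system on $\mathbb R^{k+1}$. By (L2), $P_s$ contains its non-negative orthant. Hence the corresponding coefficients $b,a,c_\ell$ of $\Lambda$ are non-negative, and (2) holds. The $c_\ell$ cannot all vanish, since then $\Lambda(\Pi)>0$. Scale them to have sum one.

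We have $\Pi(0)=1$ and $\Delta\Pi(k-1)\ge\delta$. Also $\Delta^2\Pi(\ell)=(1+o(1))p(p-1)/s^2\le\delta^2$. So $\Lambda(\Pi)\le0$ gives $a\delta+b\le\delta^2$. ∎

**Lemma 4.** *Let $\varphi(0),\dots,\varphi(L)$ be $s$-admissible, where $s$ is large and $L\ge k$. Let $\delta=p/s$ and $D=\varphi(k)-\varphi(0)$.*

*(a) If $k\le x\le L-k$, then $\Delta\varphi(x)\le k\big(\frac1{x-k+1}+\delta+x\delta^2\big)\varphi(x+1)$.*

*(b) $\varphi(L-k)\le\varphi(0)+LD+(\delta L+\delta^2L^2)\varphi(L-k)$.*

*(c) If $k\delta e^{\delta L}\le\frac12$, then $\varphi(L-k)\le2e^{\delta L}(\varphi(0)+LD)$.*

*Proof.* Let $\mu=\varphi(x+1)$ in (a), and $\mu=\varphi(L-k)$ in (b) and (c). Replacing $\varphi$ by $\min\{\varphi,\mu\}$ preserves admissibility and the left sides, and does not increase the right sides. So assume $\varphi\le\mu$.

Put $\psi(j)=\sum_\ell c_\ell\varphi(j+\ell)$. This sequence is non-decreasing, and $\varphi(j)\le\psi(j)\le\mu$. Summing (2) over the starting positions $i,\dots,j-1$ gives
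$$\Delta\psi(j)\le\Delta\psi(i)+a\,\varphi(j+k-1)+b\sum_{l<j}\varphi(l)\qquad(0\le i\le j\le L-k).\tag{3}$$

For (a), choose $i\le x-k$ with $\Delta\psi(i)\le\mu/(x-k+1)$. Since $\Delta\psi(x-\ell)\ge c_\ell\Delta\varphi(x)$, we have $\Delta\varphi(x)\le\sum_{\ell=0}^{k-2}\Delta\psi(x-\ell)$. Now bound each term by (3).

For the other parts, note that $\psi(0)\le\varphi(0)+D$ and $\Delta\psi(0)\le D$. Summing (3) with $i=0$ gives, for $x\le L-k$,
$$\varphi(x)\le\varphi(0)+LD+a\sum_{j<x}\varphi(j+k-1)+b\sum_{j<x}\sum_{l<j}\varphi(l).$$
This implies (b).

For (c), use $\sum_{j<x}\varphi(j+k-1)\le k\mu+\sum_{j<x}\varphi(j)$ and set $\theta=\varphi(0)+LD+k\delta\mu$. By induction on $x$,
$$\varphi(x)\le\theta+\theta\Big(\frac a\delta+\frac b{\delta^2}\Big)\big((1+\delta)^x-1\big)\le\theta(1+\delta)^x.$$
At $x=L-k$ this yields $\mu\le e^{\delta L}(\varphi(0)+LD)+\mu/2$. ∎

**Lemma 5.** *Let $\kappa=8kp^2$. If $m$ is large and $m\le|Q|-k$, then $\varphi_{S,Q}(m+1)\le(1+\kappa/m)\varphi_{S,Q}(m)$.*

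*Proof.* Apply Lemma 4(a) to the profile from index $s=\lceil m/2\rceil$ onwards, with $x=\lfloor m/2\rfloor$. Since $p\ge2$,
$$\Delta\varphi_{S,Q}(m)\le\frac{k(3+2p+2p^2)}m\,\varphi_{S,Q}(m+1)\le\frac{\kappa}{2m}\,\varphi_{S,Q}(m+1).$$
Rearranging proves the claim. ∎

**Lemma 6.** *If $X$ is large, $J\cap X=\varnothing$ and $|J|\le k$, then $h(X\cup J)=(1\pm C/|X|)\,\varphi_{J,X}(|X|-2k)$.*

*Proof.* A random $2k$-subset of $X\cup J$ misses $J$ with probability at least $1-2k|J|/|X|$. This gives the lower bound. For the upper bound, delete $2k+|J|$ random elements instead of $2k$. By Lemma 5 this loses a factor of at most $1+C/|X|$. At least $2k$ of the deleted elements lie in $X$, and given their number they form a uniform subset of $X$. So the resulting expected value is at most $\varphi_{J,X}(|X|-2k)$. ∎

The following notation is also used in Section 4. Fix a large set $X$ of size $s$ and distinct $i,j\notin X$. For $J\subseteq\{i,j\}$, let $\Phi^J=\varphi_{J,X}$, and let $\Phi=\Phi^\varnothing$. Put
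$$\alpha(m)=\mathbb EA_{ij}(X^{(m)}),\qquad\beta(m)=\mathbb E\big[B_i(X^{(m)})+B_j(X^{(m)})\big],$$
$$M=s-2k,\qquad\Psi=\Phi^{\{i,j\}}(M).$$
By Lemma 5, $\Phi^J(m)\le2\Psi$ for $m\le s-k$. For large $\sigma$, the same lemma gives
$$\Phi^J(m')=\Phi^J(m)\pm C\Psi/\sigma\qquad(\sigma\le m\le m'\le s-k,\ \ m'-m\le3k).\tag{4}$$

For $m\le M$, draw $X^{(m)}$. Let $U$ consist of $i$, $j$ and $k-2$ further random elements of $X$. Define $\varphi_m(t)=\mathbb Ef(X^{(m)}\cup U^{(t)})$. Then $\varphi_m\in P_m$ by Lemma 2, and
$$\varphi_m(t)=\mathbb E\,\Phi^J(m+t-|J|),\qquad\text{where }J=U^{(t)}\cap\{i,j\}.\tag{5}$$

**Lemma 7.** *For large $m\le M$ we have $\alpha(m)\le C\Psi/m$. Moreover,*
$$A^h_{ij}(X)\le\frac C{|X|}\,h(X+i+j)\qquad\text{and}\qquad\sum_{v\in X}B^h_v(X)\le C\,h(X).\tag{6}$$

*Proof.* By (4) and (5),
$$\varphi_m(t)=\Phi(m)+\frac tk\beta(m)+\frac{t(t-1)}{k(k-1)}\alpha(m)\pm\frac{C\Psi}m.$$
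Apply (2) at size $m$. The left side is $2\alpha(m)/(k(k-1))\pm C\Psi/m$, and the right side is at most $C\Psi/m$. This bounds $\alpha(m)$.

Lemma 6 gives $A^h_{ij}(X)=\alpha(M)\pm C\Psi/s$ and $\Psi\le2h(X+i+j)$. This proves the first part of (6). The sum in the second part equals $s(\Phi(M)-\Phi(M-1))$, which is at most $Ch(X)$ by Lemma 5. ∎

We next show that a bounded number of extra elements absorbs any spike of $f$.

**Lemma 8.** *If $X$ is large, $W\cap X=\varnothing$ and $|W|\ge q$, then $f(X)\le2h(X\cup W)$.*

*Proof.* Since $h$ is monotone, assume $|W|=q=kN$, where $N=6k\binom{3k}k$. Let $W_l$ consist of the first $lk$ elements of $W$, and put $y_l=\varphi_{W_l,X}(|X|-2k)$. Then $y_0\le\dots\le y_N$. As in Lemma 6, $y_N\le(1+o(1))h(X\cup W)$. Choose $l<N$ with $y_{l+1}-y_l\le y_N/N$.

Draw $Y=X^{(2k)}$. Let $\varphi$ be the expected profile from $(X\setminus Y)\cup W_l$ along the $3k$-set $Q=Y\cup(W_{l+1}\setminus W_l)$. It is $(|X|-2k)$-admissible, and $\varphi(0)=y_l$. The set $Q^{(k)}$ restores at most $k$ uniformly chosen elements of $Y$. So Lemma 5 gives
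$$\varphi(k)\le\varphi_{W_{l+1},X}(|X|-k)\le(1+o(1))y_{l+1}.$$
By Lemma 4(b), $\varphi(2k)-y_l\le(3k/N+o(1))y_N$.

On the other hand, for each $Y$ we have $Q^{(2k)}=Y$ with probability $1/\binom{3k}k$. Hence $\varphi(2k)-y_l\ge(f(X)-y_l)/\binom{3k}k$. Combining the two bounds gives $f(X)\le(\frac32+o(1))y_N\le2h(X\cup W)$. ∎

**Proof of Theorem 2.** We may assume $r>r_0$. By Lemma 5, every base has $h$-value at most $r^\kappa f(S_0)$. The initial base has $h$-value at least $(1-2km_0/r)f(S_0)\ge f(S_0)/2$. So step 3 makes $O(\kappa r\log r)$ swaps, and the running time is polynomial.

Let $S$ be the base at the end of step 3, let $T$ be an optimal base, and let $t=|T\setminus S|$. If $t<q$, then step 4 returns an optimum. Assume $t\ge q$.

We first bound the marginal gains at $S$. Take $\pi$ from Lemma 1 and let $j=\pi(i)$. Local optimality gives $B^h_j(S-i)\le B^h_i(S)+h(S)/r$. By (6),
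$$B^h_j(S)=B^h_j(S-i)+A^h_{ij}(S-i)\le B^h_i(S)+\frac Cr\big(h(S)+B^h_j(S)\big).$$
Rearrange, sum over $i\in S\setminus T$, and use the second part of (6). This gives $\sum_{j\in T\setminus S}B^h_j(S)\le Ch(S)$.

For a $k$-subset $U$ of $T\setminus S$, expanding into first and second differences gives
$$h(S\cup U)-h(S)\le\sum_{j\in U}B^h_j(S)+\frac Cr\,h(S\cup U).$$
Since $t\le r$, a uniformly random $U$ satisfies $\mathbb Eh(S\cup U)\le(1+C/t)h(S)$.

Let $\varphi$ be the expected profile from $S^{(r-2k)}$ along $T\setminus S$. It is $(r-2k)$-admissible, and $\varphi(0)=h(S)$. By Lemma 6, $\varphi(k)-\varphi(0)\le Ch(S)/t$. Since $r$ is large, Lemma 4(c) applies with $L=t$ and gives
$$\varphi(t-k)\le Ce^p\,h(S).\tag{7}$$

It remains to compare $\varphi(t-k)$ with $f(T)$. Let $V=S\cup T$. Then $\varphi(t-k)=\mathbb Ef(V\setminus Z)$, where $Z$ is the union of independent draws of $S^{(2k)}$ and $(T\setminus S)^{(k)}$. Draw four disjoint sets $Z_1,\dots,Z_4$, each distributed as $Z$. Put $V_l=V\setminus(Z_1\cup\dots\cup Z_l)$ and $V_0=V$. By $O(k^2)$ applications of (6),
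$$h(V)-h(V\setminus Z_l)\le h(V_{l-1})-h(V_l)+\frac Cr\,h(V).$$
Summing and taking expectations gives $4(h(V)-\mathbb Eh(V\setminus Z))\le2h(V)$. As $h\le f$, it follows that $h(V)\le2\varphi(t-k)$.

Finally, apply Lemma 8 with $X=T$ and $W=S\setminus T$. Together with (7) it yields
$$f(T)\le2h(V)\le Ce^ph(S)\le k^{O(1)}3^df(S).\qquad∎$$

## 4 Meta-Submodularity after Averaging

Lemma 7 bounds $\alpha(m)$ by about $\Psi/s$, whereas inequality (1) may require a bound of about $\Psi/s^2$. The next lemma gains the missing factor by summing over $m$.

**Lemma 9.** *For large $\sigma\le M$,*
$$\sum_{m=\sigma}^M\alpha(m)\le C\Big(\beta(\sigma)+\frac1\sigma\sum_{m=\sigma}^M\beta(m)+\frac{s\Psi}{\sigma^2}\Big).$$

*Proof.* Let $M'=M-3k$. If $\sigma>M'$, the claim follows from Lemma 7. Otherwise, let $\varphi=\sum_{m=\sigma}^{M'}\varphi_m$, which lies in $P_\sigma$. By (4), for $0\le u\le k$,
$$\sum_{m=\sigma}^{M'}\Phi^J(m+u)=\sum_{m=\sigma}^{M'}\Phi^J(m)+u\big(\Phi^J(M')-\Phi^J(\sigma)\big)\pm\frac{C\Psi}\sigma.$$

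In (5) the shift is $u=t-|J|$. Its mean is linear in $t$, and
$$\mathbb E[u\,\mathbf 1_{i\in J}]=\frac{(k-2)\,t(t-1)}{k(k-1)},\qquad\mathbb E[u\,\mathbf 1_{J=\{i,j\}}]=\frac{t(t-1)(t-2)}{k(k-1)}.$$
So, up to an affine function of $t$ and an error $\pm C\Psi/\sigma$, the quantity $k(k-1)\varphi(t)$ equals
$$t(t-1)\Big[\sum_{m=\sigma}^{M'}\alpha(m)+(k-2)\big(\beta(M')-\beta(\sigma)\big)\Big]+t(t-1)(t-2)\big[\alpha(M')-\alpha(\sigma)\big].$$

Apply (2) at size $\sigma$, and write $\bar\ell=\sum_\ell\ell c_\ell\in[0,k]$. The second differences of the two polynomials at $t=\ell$ are $2$ and $6\ell$. To bound the right side of (2), use $\varphi(0)\le s\Psi$ and $\varphi_m(k)-\varphi_m(0)\le\beta(m)+C\Psi/\sigma$. The latter follows from (4) and Lemma 7. Since $\beta(M')\ge0$ and $\alpha(\sigma)\le C\Psi/\sigma$, we obtain
$$\sum_{m=\sigma}^{M'}\alpha(m)+3\bar\ell\,\alpha(M')\le C\Big(\beta(\sigma)+\frac1\sigma\sum_{m=\sigma}^{M'}\beta(m)+\frac{s\Psi}{\sigma^2}\Big).$$

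For the remaining terms, (4) and Lemma 7 give
$$\sum_{m=M'+1}^M\alpha(m)\le3k\,\alpha(M')+\frac{C\Psi}\sigma\le3\bar\ell\,\alpha(M')+\frac{C\Psi}\sigma.$$
Combining the last two displays proves the lemma. ∎

**Proof of Theorem 3.** Let $R$ contain each element of $S$ independently with probability $\lambda$. By the beta integral,
$$G(S):=\frac{f^\sharp(S)}{(|S|+1)(|S|+2)}=\int_0^1\lambda\,\mathbb E\big[f(R)\,\mathbf 1_{|S\setminus R|\ge2k}\big]\,d\lambda.$$
For $\nu\in\{2,3\}$, define
$$w_\nu(m)=\int_0^1\binom sm\lambda^{m+\nu}(1-\lambda)^{s-m}\,d\lambda=\frac{(m+1)\cdots(m+\nu)}{(s+1)\cdots(s+\nu+1)}.$$

Consider $S=X\cup J$ with $J\subseteq\{i,j\}$. The indicator equals one whenever $|R\cap X|\le M$. Any other contributing outcome has $|R\cap X|\in\{M+1,M+2\}$ and misses an element of $J$. Such outcomes do not exist for $J=\varnothing$. In general they contribute between $0$ and $C\Psi/s^2$, because
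$$\int_0^1\binom sm\lambda^m(1-\lambda)^{s-m+1}\,d\lambda=\frac{s-m+1}{(s+1)(s+2)}.$$
Writing $A=A^G_{ij}(X)$ and $B=B^G_i(X)+B^G_j(X)$, we get
$$B\ge\sum_{m\le M}w_2(m)\beta(m),\qquad A\le\sum_{m\le M}w_3(m)\alpha(m)+\frac{C\Psi}{s^2}.$$
The same decomposition shows that $B^G_i(X)\ge0$ for sets $X$ of any size. So $G$ and $f^\sharp$ are monotone.

We claim that
$$\sum_{m\le M}w_3(m)\alpha(m)\le C\Big(\frac1s\sum_{m\le M}w_2(m)\beta(m)+\frac\Psi{s^2}\Big).\tag{8}$$
Let $v(\sigma)=3w_2(\sigma)/(s+4)$. Then $w_3(m)=\sum_{\sigma=0}^mv(\sigma)$, so the left side of (8) equals $\sum_{\sigma\le M}v(\sigma)\sum_{m=\sigma}^M\alpha(m)$. The values of $\sigma$ that are not large contribute $o(\Psi/s^2)$, since $\alpha\le\Psi$. For the others we apply Lemma 9. Inequality (8) then follows from the definition of $v$ and the estimates
$$\sum_{\sigma=1}^m\frac{v(\sigma)}\sigma=O\Big(\frac{w_2(m)}s\Big),\qquad\sum_{\sigma=1}^M\frac{s\,v(\sigma)}{\sigma^2}=O(s^{-2}).$$
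Thus $A\le C(B/s+\Psi/s^2)$.

Now let $S$ be any large set. By Lemma 5, $\mathbb Ef(S^{(m)})\ge h(S)/e$ for the $\lfloor|S|/(2\kappa)\rfloor$ largest values of $m\le|S|-2k$. Therefore
$$h(S)\le C\,G(S).\tag{9}$$
In particular, $\Psi\le2h(X+i+j)\le C(G(X)+B+A)$. Substituting and rearranging gives $A\le C(B/s+G(X)/s^2)$.

Returning to $f^\sharp$, we have
$$A^{f^\sharp}_{ij}(X)=(s+3)(s+4)A+2(s+3)B+2G(X)\le C\big(sB+G(X)\big),$$
$$B^{f^\sharp}_i(X)+B^{f^\sharp}_j(X)=(s+2)(s+3)B+4(s+2)G(X).$$
So (1) holds at $X$ with $\gamma=C$. Adding $i$ or $j$ to $X$ does not change $A^{f^\sharp}_{ij}$. When this quantity is positive, adding them does not decrease the two marginal gains. Doubling $\gamma$ therefore covers the sets that contain $i$ or $j$. The case $i=j$ is trivial, as $A_{ii}=0$.

Finally, $f^\sharp(S)\le|S|^2f(S)$ by monotonicity. The bound $|S|^2f(S)\le Cf^\sharp(S\cup W)$ follows from Lemma 8 and (9). ∎

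## 5 Lower Bounds

In this section we prove Theorems 4 and 1. Let $n$ be even, and take the constraint $|S|\le n/2$. For a hidden set $T$ of size $n/2$, put
$$u=\frac{|S\cap T|}n,\qquad v=\frac{|S\setminus T|}n,\qquad\chi(z)=\frac18\max\Big\{z-\frac1{10},0\Big\}^2.$$
On $[-\frac12,\frac12]$ we have $0\le\chi'\le\frac1{10}$, and $0\le\chi''\le\frac14$ almost everywhere. Also $\chi(\frac12)=\frac1{50}$.

**Lemma 10.** *Suppose that for every $T$ the function $f_T$ agrees with a fixed function $f_0$ whenever $u-v\le\frac1{10}$, and that $f_T(T)\ge\rho\max_{|S|\le n/2}f_0(S)$. Then any randomized algorithm with at most $e^{n/400}$ queries has expected value at most $(1/\rho+o(1))\mathrm{OPT}$ on some $f_T$.*

*Proof.* Choose $T$ uniformly. For a fixed $S$, Hoeffding's inequality for sampling without replacement [11] gives $\Pr[u-v>\frac1{10}]\le e^{-n/200}$. Fix the random bits of the algorithm and run it on $f_0$. With probability $1-o(1)$ over $T$, the function $f_T$ agrees with $f_0$ on all queries and on the output. In that event the run on $f_T$ is identical and returns value at most $\mathrm{OPT}/\rho$. ∎

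**Proposition 1.** *Let $\mathcal F$ be a local family and $p\ge25$. Suppose that $\Pi(J)=(1+|J|/s)^p$ lies in $\mathcal K_s$, where $s$ is sufficiently large in terms of $p$ and $k$. Let $n=2\lfloor s/2\rfloor$. Then the functions*
$$f_T(S)=\exp\Big(\tfrac38p(u+v)+p\,\chi(u-v)\Big),\qquad f_0(S)=\exp\Big(\tfrac38p(u+v)\Big)$$
*are supermodular and belong to $\mathcal F$.*

*Proof.* Write either function as $f(S)=H(u,v)$. The first partial derivatives of $H$ are Lipschitz and lie in $[\frac{11}{40}pH,\frac{19}{40}pH]$. Almost everywhere, the second partial derivatives divided by $H$ lie between
$$\Big(\frac{11p}{40}\Big)^2-\frac p4>0\qquad\text{and}\qquad\Big(\frac{19p}{40}\Big)^2+\frac p4<\frac{p(p-1)}4.$$
The differences of $f$ are integrals of these derivatives. So $f$ is monotone and supermodular.

Let $g$ be a pattern of $f$ at $S$. On the corresponding region, $H=(1+o(1))f(S)$. The first and second differences of $\Pi$ are $(1+o(1))p/n$ and $(1+o(1))p(p-1)/n^2$. Hence $g-\frac14f(S)\Pi$ is positive at $\varnothing$, has positive first differences, and has negative second differences. It is therefore a submodular pattern. By (L3), $\Pi\in\mathcal K_{|S|}$. So $g\in\mathcal K_{|S|}$ by (L1) and (L2). ∎

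**Proof of Theorem 4.** Let $p\ge25$ be an exponent that passes the test in Definition 2. Proposition 1 and Lemma 10 rule out every factor below $e^{p/50}$ with $2^{o(n)}$ queries. If $d=\infty$, we can take $p$ arbitrarily large. If $25<d<\infty$, we take $p>\max\{25,0.9d\}$, so that $e^{p/50}>2^{d/40}$.

If $d\le25$, then $2^{d/40}<e/(e-1)$. Any such factor requires superpolynomially many queries already for monotone submodular functions under a cardinality constraint [15, 22]. ∎

**Proof of Theorem 1.** The implication $1\Rightarrow2$ is immediate. Theorems 4, 2 and 3 give $2\Rightarrow3$, $3\Rightarrow1$ and $3\Rightarrow4$, respectively.

Assume statement 4, with $s_0\ge1$. Consider a member of the form $f(S)=\Phi(|S|)$. The marginal gain of $f^\sharp$ from size $m+2k-1$ to size $m+2k$ is $(m+1)\Phi(m)$. So (1) implies
$$\Phi(m+1)\le(1+2\gamma/m)\,\Phi(m)\qquad(s_0\le m<n-2k).\tag{10}$$
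For the function $f_0$ of Proposition 1 and $m=n/2$, this gives $p\le11\gamma$. Hence $d$ is finite. ∎

## 6 Families Defined by Second Order Conditions

In this section we prove Theorem 5. We begin with two observations, valid for $s=|S|\ge1$ and distinct $i,j\notin S$.

First, if $\tau_s<\infty$, then every $f\in\mathcal F$ satisfies
$$A_{ij}(S)\le\tau_s\big(B_i(S)+B_j(S)+f(S)/s\big).\tag{11}$$
Indeed, suppose that $A_{ij}(S)>0$, and divide the pattern by any number $\mu$ larger than the expression in parentheses. Adding a suitable modular pattern then gives the pattern in the definition of $\tau_s$, with $a=A_{ij}(S)/\mu$.

Second, $\mathcal K_s$ contains every pattern whose value at $\varnothing$ is at least $s$, whose marginal gains are at least $1$, and whose second difference lies in $(0,\tau_s)$. Such a pattern is a modular pattern plus a multiple, by a factor at most one, of a pattern in $\mathcal K_s$ of the kind that defines $\tau_s$. Each $\mathcal K_s$ also contains all submodular patterns, since it contains zero.

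**Proof of Theorem 5 when the upper limit is finite.** We prove statements 1 and 4. Here $C$ may depend on the family.

Index a profile $\varphi$ by the size $m$ of the sets involved, and let $y(m)=\Delta\varphi(m)+\varphi(m)/m$. Averaging (11) gives $y(m+1)\le(1+2\tau_m+1/m)y(m)$. Therefore
$$y(m')\le C\,y(m)\qquad\text{for large }m\le m'\le2m.\tag{12}$$
Average this bound over the later half of the indices that precede a given index. This proves Lemma 5 with some constant $\kappa$, now up to the last increment of the profile. Lemma 6 follows as before. We also get $\sum_{i\in S}B_i(S)\le Cf(S)$ for large $S$.

Run steps 1–3 of Algorithm 1 with $f$ in place of $h$. The running time is polynomial as before. Let $S$ be the resulting base and $T$ an optimal base. Local optimality and (11) give $B_{\pi(i)}(S)\le C(B_i(S)+f(S)/r)$. So the profile from $S$ along $T\setminus S$ satisfies $|T\setminus S|\,y(r)\le Cf(S)$. By (12), $f(T)\le f(S\cup T)\le Cf(S)$. This proves statement 1.

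For statement 4 it suffices to prove (8), because the rest of the proof of (1) in Section 4 uses only Lemmas 5 and 6. Let $\zeta(m)=\beta(m)+\Phi(m)/m$. For large $m$, inequality (11) gives $\alpha(m)\le\tau_m\zeta(m)$. Applied to $i$ or $j$ together with a random element of $X\setminus X^{(m)}$, it gives $\Delta\beta(m)\le C\tau_m\zeta(m)$. Hence $\zeta(m+1)\le(1+C\tau_m+C/m)\zeta(m)$, and so
$$\alpha(m)\le\frac{C\tau_m}m\sum_{m/2\le\sigma\le m}\zeta(\sigma).$$
Multiply by $w_3(m)$ and sum over large $m\le M$. The sums $\sum_{m=\sigma}^{2\sigma}\tau_m$ are bounded, so the result is at most $\frac Cs\sum_{\sigma=1}^Mw_2(\sigma)\zeta(\sigma)$. This is bounded by the right side of (8). The remaining values of $m$ contribute $o(\Psi/s^2)$. ∎

**Proof of Theorem 5 when the upper limit is infinite.** We show that statements 2 and 4 fail. Fix an integer $N\ge2$.

Choose a large $r'$ with $\sum_{s=r'}^{2r'}\tau_s>4N^4$. Split $[r',2r']$ into at most $4N^2$ intervals of at most $r'/N^2$ integers each. One of them, say $I$, has $\sum_{s\in I}\tau_s>N^2$. Let $s_1=1+\max I$.

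Choose a convex sequence $\Gamma$ with $\Gamma(0)=\Gamma(1)=0$ whose second differences are supported on $I$ and sum to $N^2$. We can require that each nonzero $\Delta^2\Gamma(s)$ is smaller than $\tau_s$. Then $\Gamma$ has slope $N^2$ from $s_1$ onwards, and $\Gamma(s_1+1)\le N^2|I|\le s_1$.

By the second observation, $|S|+\Gamma(|S|)$ belongs to $\mathcal F$ on every ground set. Its value is $r'$ at size $r'$ and at least $N^2(r'-1)$ at size $3r'$. As $N$ is arbitrary, (10) cannot hold for any fixed $\gamma$ and $s_0$. So statement 4 fails.

For statement 2, let $r=s_1+\lceil s_1/N\rceil$ and $n=2r$. Use the notation of Section 5, let $\eta(x)=x-x^2/8$, and define
$$\omega(S)=\Gamma(s_1+1)+Nn\big(\eta(u+v)-\eta(s_1/n)+\chi(u-v)\big).$$
Since $\eta''=-\frac14$ and $0\le\chi''\le\frac14$, the function $\omega$ is submodular. Its marginal gains lie in $[0,2N]$. Set
$$f_T(S)=|S|+\begin{cases}\Gamma(|S|)&\text{if }|S|<s_1,\\ \min\{\Gamma(|S|),\omega(S)\}&\text{if }|S|\ge s_1.\end{cases}$$

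For $|S|\le s_1+1$ this equals $|S|+\Gamma(|S|)$. On sets of size at least $s_1$, the function $\Gamma(|S|)$ is modular and $\Gamma(|S|)-\omega(S)$ is monotone. The minimum of two submodular functions with a monotone difference is submodular [13]. So every pattern of $f_T$ at a set of size at least $s_1$ is submodular. Hence $f_T\in\mathcal F$.

Let $f_0$ be obtained by dropping $\chi$. For $|S|\le r$ we have $f_0(S)\le r+s_1+N(r-s_1)\le4r$. In contrast,
$$f_T(T)\ge\min\{N^2(r-s_1),\,Nn/50\}=Nr/25.$$
Lemma 10 applies with $\rho=N/100$. Since $N$ is arbitrary, statement 2 fails, and so does statement 1. ∎

## 7 Conclusions

For a local family, substituting $|S|^p$ into the defining conditions decides tractability. For fixed $k$, it also determines the logarithm of the optimal factor up to a constant. Every tractable local family becomes meta-submodular on large sets after averaging.

Some hypotheses are needed for this test. Without (L2), the patterns that depend only on cardinality define a trivial problem of infinite degree. Without (L1), one can take $k=3$ and forbid only triangles of positive $A_{ij}(S)$. That class has degree one, yet it contains the edge-count functions of bipartite graphs. By [14] and the bipartite double cover, these have no constant-factor approximation under ETH.

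We have not settled whether (L4) can be removed for $k\ge3$, or how the base of the exponential depends on the family. Classes defined by inequalities on unboundedly many elements are outside our results.

## A Appendix: Examples of Local Families

Consider an order-two pattern at a set of size $s$, with marginal gains $b,b'$ at $\varnothing$ and second difference $a$. In (1), the set $S$ may contain zero, one or both of $i,j$. So (1) amounts to
$$(s+l)\,a\le\gamma(b+b'+la),\qquad l=0,1,2.$$
Thus every condition in the table is a system of homogeneous linear inequalities on patterns. Each holds for submodular patterns, and none becomes weaker as $s$ grows. This gives (L1)–(L3).

For (L4), the first three conditions involve only $\varphi(0),\varphi(1),\varphi(2)$. After truncation, this triple is either concave or a convex combination of the original triple and a non-decreasing affine one. In both cases the condition still holds. The last two conditions have the form $\varphi(k)-\varphi(0)\le\lambda(\varphi(l)-\varphi(0))$ with $\lambda\ge1$, which truncation preserves.

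The degrees follow by substituting
$$(1+t/s)^p=1+\frac{pt}s+\frac{p(p-1)t^2}{2s^2}+O(s^{-3}).$$
For instance, (1) holds for all large $s$ if $p-1<2\gamma$, and it fails for all large $s$ if $p-1>2\gamma$.

## B Appendix: One-Sided Smoothness

Let $F$ be the multilinear extension of $f$. It is *one-sided $\sigma$-smooth* [10] if for all $x\ne0$ and $u\ge0$,
$$\tfrac12u^\top\nabla^2F(x)u\le\sigma\frac{\|u\|_1}{\|x\|_1}\,u^\top\nabla F(x).$$

**Proposition 2.** *For every $\gamma>0$ and $n\ge3$, there is $f\in\mathcal G_\gamma$ whose multilinear extension is one-sided $\sigma$-smooth only if $\sigma\ge\gamma(n-2)/8$.*

*Proof.* Let $f(\varnothing)=0$ and $f(\{1\})=f(\{2\})=1$, and let $f(S)=2+\gamma$ for all other sets $S$. The only positive second difference is $A_{12}(S)=\gamma$ for $S\subseteq\{1,2\}$. There $B_1(S),B_2(S)\ge1$ and $|S|\le2$, so (1) holds.

Let $u=\mathbf 1_{\{1,2\}}$ and $x=\frac12\mathbf 1_{\{3,\dots,n\}}$. Then $\frac12u^\top\nabla^2F(x)u=\gamma\,2^{2-n}$ and $u^\top\nabla F(x)=2\cdot2^{2-n}$. Smoothness at $x$ therefore requires $\gamma\le8\sigma/(n-2)$. ∎
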